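# Preconditioning by Oscillation: Near-Optimal Diagonal Scaling in Guarded Full-Batch PowerStep on Quadratic and Analytic Morse Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

PowerStep replaces Adam's second-moment buffer by a signed power of the momentum, with exponent $\beta\in(0,1)$. Its existing analysis does not say whether the resulting coordinate scaling is a good one. We show that, with exact gradients and a constant learning rate, the oscillation of the iterates computes a near-optimal diagonal preconditioner. Our global results cover PowerStep itself for momentum $\gamma<\beta/(2+\beta)$, and every $\gamma<1$ once a stateless guard is added.

On every positive definite quadratic, for every learning rate and almost every initial pair of parameters and buffer, the scaling converges to a diagonal matrix that dominates the Hessian. Its $\ell_r$ norm, $r=(1+\beta)/(1-\beta)$, is within a factor $1/\beta$ of the smallest possible, and this factor is attained. For almost every Hessian and tuned momentum, a binomial average of the iterates then converges at an asymptotic rate governed by the square root of the $\ell_p$ condition number, $p=1+1/\beta$.

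The preconditioner guarantee extends, with arbitrarily small loss, to nonconvex coercive analytic Morse losses at almost every sufficiently small learning rate. Finally, near a nondegenerate manifold of minimizers, an orbit started close to a nondegenerate stable oscillation follows a gradient flow of the local $\ell_p$ sharpness as the learning rate tends to zero.

## 1 Introduction

Adaptive optimizers spend memory to learn a step size for each coordinate. Adam (Kingma and Ba, 2015) keeps a buffer $v_t$ of squared gradients and divides its momentum by $\sqrt{v_t}$. Cohen et al. (2025) describe what this buffer buys in full-batch training. In their heuristic central-flow model, RMSProp at a stationary point selects the diagonal matrix of least trace that dominates the Hessian $H$. This is the case $r=1$ of the convex program
$$
\mathrm{OPT}_r(H)=\min\{\|\Lambda\|_r:\ \Lambda\text{ diagonal},\ \Lambda\succeq H\},\tag{1}
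$$
where $\|\Lambda\|_r$ is the $\ell_r$ norm of the diagonal. The constraint makes the step sizes $\Lambda^{-1}$ stable, and the objective asks that they be large.

Lu et al. (2026) propose PowerStep, which discards $v_t$ and applies $\Phi_\beta(m)=\operatorname{sign}(m)\odot|m|^\beta$ to a single momentum buffer. They observe that this rescales the momentum by $\operatorname{diag}(|m_t|^{\beta-1})$, and they report training quality close to AdamW. Their theorem bounds the average gradient norm but does not relate this scaling to the curvature. At a fixed learning rate the bound retains an error term even without noise, and their scalar example attributes persistent oscillation to overshoot.

We show that the oscillation does the work of the missing buffer. Its direction locally maximizes $\langle u,Hu\rangle/\|u\|_p^2$. The second-order condition for this maximization is exactly the constraint in (1), and the first-order condition bounds the objective.

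All results assume exact gradients and a constant learning rate. The first three also assume small momentum or the guard of Section 2. We prove the following.

- **Near-optimal preconditioning.** On every positive definite quadratic and for every learning rate, each orbit converges to a two-cycle. For almost every initial state, the limiting scaling is feasible for (1) and within $1/\beta$ of optimal (Theorem 1).
- **Acceleration.** For almost every such quadratic and initial state, with tuned momentum, an average of the iterates has asymptotic rate at most $1-\frac12\sqrt{\beta/\kappa_p}$. Here $\kappa_p$ is the $\ell_p$ condition number (Theorem 2).
- **Nonconvex losses.** On coercive analytic Morse losses, at almost every sufficiently small learning rate, almost every orbit from a given bounded set settles around a local minimizer. Its scaling is near-optimal for the Hessian there (Theorem 3).
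- **Sharpness reduction.** For every momentum, and under local nondegeneracy and initialization conditions, the small-learning-rate dynamics on a manifold of minimizers decrease the local $\ell_p$ sharpness (Theorem 4).

## 2 Algorithm

PowerStep is the iteration
$$
m_{t+1}=\gamma m_t+\nabla f(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta\,\Phi_\beta(m_{t+1}).\tag{2}
$$
Throughout, $0<\beta<1$, $q=1+\beta$, $p=q/\beta$ and $r=p/(p-2)=(1+\beta)/(1-\beta)$. A *state* is a pair $(\theta,m)\in\mathbb R^{2d}$.

### 2.1 A Stateless Guard

With large momentum, (2) has orbits of period four even on a scalar quadratic (Proposition 5). To exclude such orbits, we use a smaller momentum $\gamma_0$ in any coordinate where the new gradient would shrink the decayed buffer.

> **Algorithm 1: Guarded PowerStep**
>
> **Require:** state $(\theta_0,m_0)$, learning rate $\eta$, exponent $\beta$, momenta $\gamma_0\le\gamma$.
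>
> For $t=0,1,2,\dots$:
> 1. Set $g=\nabla f(\theta_t)$.
> 2. For each $i$, set $\omega_i=\gamma$ if $|\gamma m_{t,i}+g_i|\ge\gamma|m_{t,i}|$. Otherwise the guard *fires*, and $\omega_i=\gamma_0$.
> 3. Set $m_{t+1,i}=\omega_i m_{t,i}+\frac{1+\omega_i}{1+\gamma}\,g_i$.
> 4. Set $\theta_{t+1}=\theta_t-\eta\Phi_\beta(m_{t+1})$.

The guard stores nothing. If $\gamma_0=\gamma$, or if the guard does not fire, the update is (2).

### 2.2 Adaptivity via Oscillation

Write $s_t=\eta\Phi_\beta(m_t)=\theta_{t-1}-\theta_t$, which for $t=0$ defines $\theta_{-1}$. Define the two-step averages
$$
z_t=\tfrac12(\theta_{t-1}+\theta_t),\qquad \hat g_t=\tfrac12\big(\nabla f(\theta_{t-1})+\nabla f(\theta_t)\big),\qquad n_t=\tfrac12(m_t+m_{t+1}).
$$
Averaging two consecutive steps of (2) gives
$$
n_t=\gamma n_{t-1}+\hat g_t,\qquad z_{t+1}=z_t-P_tn_t,\tag{3}
$$
where $P_t$ is the diagonal matrix of secant slopes of $\eta\Phi_\beta$ between $-m_t$ and $m_{t+1}$. On a quadratic, $\hat g_t=\nabla f(z_t)$, so the midpoints run preconditioned heavy ball exactly.

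The object we study is
$$
\Lambda_t=\frac{2(1+\gamma)}{\eta\beta}\operatorname{diag}\big(|m_t|^{1-\beta}\big).\tag{4}
$$
Up to a constant, this is the inverse of the scaling identified by Lu et al. If $(-1)^tm_t$ tends to a vector without zero entries, then $\Lambda_t$ has a limit $\Lambda$ and $P_t\to2(1+\gamma)\Lambda^{-1}$. For $H\succ0$, heavy ball with this preconditioner has no eigenvalue outside the unit disk exactly when $H\preceq\Lambda$.

### 2.3 Relation to Prior Methods

The case $\gamma=0$ is Powerball (Yuan et al., 2019). Stacey (Luo et al., 2025) adds a primal–dual buffer to seek acceleration in $\ell_p$ geometry. Kunstner et al. (2023) and Gao et al. (2025) provably learn competitive diagonal step sizes, under different optimality criteria, by storing and updating them. We know of no earlier approximation guarantee for (1) for an optimizer that stores neither step sizes nor second moments.

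The closest results concern the edge of stability.

- Arora et al. (2022) show that Euclidean normalized gradient descent oscillates along the top eigenvector and decreases the top eigenvalue along a manifold of minimizers. Theorem 4 is a coordinate-wise counterpart with momentum.
- Islamov et al. (2026) define sharpness for general norms. On quadratics they prove that steepest descent converges below a step-size threshold and diverges from a particular initialization above it.
- Litman (2026) characterizes two-cycles of gradient descent variationally. We use Litman's center map and edge profile to build the Lyapunov function for Theorem 3.

Several proof ideas have older sources. Energies on consecutive pairs yield period-two theorems for symmetric networks (Goles and Olivos, 1980; Marcus and Westervelt, 1989). The view of momentum as over-relaxation goes back to Golub and Varga (1961), and Thibault et al. (2021) safeguard over-relaxation with a Lyapunov function. Our momentum threshold is a bound on the symmetry coefficient of Bauschke et al. (2017), studied for power functions by Nilsson and Giselsson (2025). We also adapt the finite-length argument of Attouch et al. (2013) and the saddle-avoidance strategy of Lee et al. (2016). The latter needs a different proof here, because our map has infinite slopes and discontinuities.

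## 3 Convergence Analysis

**Assumption 1 (Updates).** Algorithm 1 runs with exact gradients, a constant $\eta>0$ and no weight decay. One of the following holds:

- $0\le\gamma_0=\gamma<\beta/(2+\beta)$, which is unmodified PowerStep;
- $0<\gamma_0<\beta/(2+\beta)$ and $\gamma_0\le\gamma<1$.

An orbit *converges to a two-cycle* if $\theta_{2t}$ and $\theta_{2t+1}$ both converge. The limits may coincide. "Almost every" refers to Lebesgue measure. For symmetric $H$, set
$$
L_p(H)=\max_{\|u\|_p=1}|\langle u,Hu\rangle|,\qquad \rho_i=\sum_j|H_{ij}|,\qquad \rho_{\max}=\max_i\rho_i .
$$

**Theorem 1 (Near-optimal preconditioner).** *Let $f(\theta)=\frac12\langle\theta-\theta^*,H(\theta-\theta^*)\rangle$ with $H\succ0$, and let Assumption 1 hold with any $\eta>0$.*

*(a) From every initial state, the orbit converges to a two-cycle, $z_t\to\theta^*$, and $\Lambda_t$ converges to a matrix $\Lambda$ with*
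$$
\|\Lambda\|_r\le\frac{L_p(H)}{\beta}\le\frac{\mathrm{OPT}_r(H)}{\beta},\qquad \Lambda_{ii}\le\frac{\rho_i^{1-\beta}\rho_{\max}^{\beta}}{\beta}.\tag{5}
$$

*(b) From almost every initial state, $H\preceq\Lambda$ and the guard fires only finitely often.*

The factor $1/\beta$ does not depend on the dimension, the conditioning or the learning rate. When $\gamma=0$, the method obtains this preconditioner with no optimizer state at all.

The two bounds in (5) lead to two condition numbers. Let
$$
\kappa_p=\frac{L_p(H)}{\min_{\|u\|_p=1}\langle u,Hu\rangle},\qquad \kappa_J=\lambda_{\max}\big(H^{-1}\operatorname{diag}(\rho)\big),\qquad \chi=\frac{\rho_{\max}}{\min_i\rho_i}.
$$
Here $\kappa_J$ governs the $\ell_1$-Jacobi method, which is given the row sums $\rho_i$ in advance.

**Theorem 2 (Accelerated asymptotic rate).** *Fix $\beta$. For almost every $H\succ0$, the following holds in the setting of Theorem 1. Let $\kappa\ge\beta^{-1}\min\{\kappa_p,\chi^\beta\kappa_J\}$ and $\gamma=(1-\kappa^{-1/2})^2$. For every $\eta>0$ and almost every initial state, the averages $\bar\theta_T=2^{-T}\sum_{t=0}^T\binom Tt\theta_t$ satisfy*
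$$
\limsup_{T\to\infty}\|\bar\theta_T-\theta^*\|_2^{1/T}\le1-\frac1{2\sqrt\kappa}.
$$

The standard guarantee for tuned $\ell_p$ steepest descent is $O(\kappa_p)$ iterations per digit of accuracy. Theorem 2 gives $O(\sqrt{\kappa_p/\beta})$ asymptotically, without tuning $\eta$. For a given horizon, the average needs one accumulator that the optimizer never reads.

**Assumption 2 (Analytic Morse loss).** The function $f$ is real analytic, its sublevel sets are bounded, and its Hessian is invertible at every critical point.

**Theorem 3 (Nonconvex losses).** *Under Assumptions 1 and 2, fix a bounded set $\mathcal C$ of initial states and $\delta>0$. There is $\eta_0>0$ such that the following holds for $0<\eta<\eta_0$.*

*(a) Every orbit from $\mathcal C$ converges to a two-cycle whose midpoint is within $O(\eta^{2/(1-\beta)})$ of a critical point $\theta^*$.*

*(b) If $\gamma=0$, exclude a countable set of learning rates. From almost every state in $\mathcal C$, the point $\theta^*$ is a local minimizer and the guard fires only finitely often. Moreover, $H=\nabla^2f(\theta^*)$ and $\Lambda=\lim\Lambda_t$ satisfy*
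$$
H\preceq(1+\delta)\Lambda,\qquad\|\Lambda\|_r\le\frac{1+\delta}{\beta}\,\mathrm{OPT}_r(H).
$$

Decreasing $\eta$ shrinks the oscillation but leaves the preconditioner at the scale of the curvature. Appendix A contains all proofs.

## 4 Sharpness Reduction

Overparameterized losses have manifolds of minimizers, along which the oscillation produces a slow drift.

**Assumption 3 (Nondegenerate oscillation).** The function $f$ is smooth, and $\Gamma$ is a smooth embedded manifold of local minimizers. For $w\in\Gamma$, the kernel of $H(w)=\nabla^2f(w)$ is the tangent space $T_w\Gamma$. There is a smooth map $u:\Gamma\to\mathbb R^d$ such that $u(w)$ is a local maximizer, with negative definite Hessian, of
$$
V_w(u)=\tfrac14\langle u,H(w)u\rangle-\tfrac{1+\gamma}{p}\|u\|_p^p .
$$

Define
$$
S(w)=\frac{\langle u(w),H(w)u(w)\rangle}{\|u(w)\|_p^2},\qquad \Lambda(w)=\frac{2(1+\gamma)}{\beta}\operatorname{diag}\big(|u(w)|^{p-2}\big).
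$$
The optimality conditions give $H(w)\prec\Lambda(w)$ and $\|\Lambda(w)\|_r=S(w)/\beta\le\mathrm{OPT}_r(H(w))/\beta$. Maximizing along rays gives
$$
\mathcal S(w):=V_w(u(w))=(1+\gamma)\Big(\frac12-\frac1p\Big)\Big(\frac{S(w)}{2(1+\gamma)}\Big)^r .
$$
Thus $S(w)$ is a locally maximal value of the $\ell_p$ Rayleigh quotient. When the maximum is global, $S(w)=L_p(H(w))$, the pointwise form of the smoothness constant assumed by Lu et al.

**Theorem 4 (Limiting flow).** *Run (2) with any $\gamma\in[0,1)$ under Assumption 3, and put $\varepsilon=\eta^{1/(1-\beta)}$. Let $Z:[0,\tau_*]\to\Gamma$ solve*
$$
\langle\Lambda(Z)\dot Z,v\rangle=-\frac{1+\gamma}{1-\gamma}\,d\mathcal S_Z(v)\qquad\text{for all }v\in T_Z\Gamma.\tag{6}
$$
*There is $c_*>0$ with the following property. If $\|z_0-Z(0)\|_2\le c_*\varepsilon$ and $\|s_0-\varepsilon u(Z(0))\|_2\le c_*\varepsilon$, then as $\eta\to0$,*
$$
\max_{t\le\tau_*/\varepsilon^2}\|z_t-Z(t\varepsilon^2)\|_2\to0,\qquad \max_{1/\varepsilon\le t\le\tau_*/\varepsilon^2}\|\Lambda_t-\Lambda(Z(t\varepsilon^2))\|_r\to0 .
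$$

Equation (6) is a Riemannian gradient flow of $S^r$. Under these local conditions, PowerStep lowers its own sharpness while keeping its preconditioner near-optimal.

## 5 Hyperparameter Sensitivity

**Proposition 5 (Tightness).** *Parts (a) and (b) refer to the setting of Theorem 1 and to almost every initial state.*

*(a) If $H$ is diagonal, then $\Lambda=H/\beta$.*

*(b) For every $\chi\ge1$ and $\beta\in(0,1)$, some $2\times2$ matrix $H\succ0$ with $\rho_{\max}/\min_i\rho_i\le\chi$ has $\Lambda_{22}\ge\chi^\beta\rho_2/(5\beta)$.*

*(c) If $\beta(2+\ln(1/\beta))\le\gamma<1$, the unguarded iteration (2) has an orbit of period four on $f(\theta)=\theta^2/2$.*

By (5) and part (b), the worst-case ratio $\Lambda_{ii}/\rho_i$ is $\Theta(\chi^\beta/\beta)$. For $\chi>e$, this expression is smallest at $\beta=1/\ln\chi$, where it equals $e\ln\chi$. A small positive exponent is therefore best for badly scaled quadratics. The value $\beta=0.1$ used by Lu et al. corresponds to $\chi\approx2\times10^4$.

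Part (c) shows that the unguarded momentum range in Theorem 1(a) is optimal up to a logarithmic factor as $\beta\to0$.

## 6 Discussion and Conclusion

In the full-batch settings studied here, the amplitude of a period-two oscillation carries the curvature information that an adaptive optimizer would otherwise store. It approximately solves (1), supports acceleration, and moves the iterates toward minima that are flatter in $\ell_p$ geometry.

The guarantees are asymptotic: we do not bound the time needed to reach the two-cycle, and $\eta_0$ in Theorem 3 is not explicit. The almost-everywhere statements range over the buffer as well as the parameters. For $\gamma>0$ they therefore cover arbitrarily small random perturbations of $m_0=0$, but not that exact initialization. Minibatch noise, weight decay and quantized states are outside the analysis.

## Appendix A: Complete Convergence Proofs

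We write $\Phi=\Phi_\beta$ and use $|\cdot|$ for the Euclidean and operator norms. Powers of vectors inside $\operatorname{diag}$ are entrywise. Constants $c,C>0$ may change from line to line. Let
$$
K(s)=\frac{\|s\|_p^p}{p\,\eta^{p-1}},\qquad N_t=\max\{|n_{t-1}|,|n_t|\}.
$$
Since $p>2$, the function $K$ is $C^2$. Direct calculation gives
$$
\nabla K(s_t)=m_t,\qquad K(s_t)=\tfrac\eta p\|m_t\|_q^q,\qquad \Lambda_t=2(1+\gamma)\nabla^2K(s_t),\qquad\beta\Lambda_ts_t=2(1+\gamma)m_t.
$$

**Proof idea and scope.** We construct an energy of the pair $(\theta_{t-1},\theta_t)$ whose decrease measures the departure from period two. A Łojasiewicz argument then gives convergence. A cone argument shows that cycles with an infeasible preconditioner attract only a null set.

### A.1 Transform and Energy Bounds

For real $a,b$, put
$$
F=\frac{|a|^q}q+\frac{|b|^q}p-a\Phi(b),\qquad R=\frac{|b|^q}q+\frac{|a|^q}p-b\Phi(a).
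$$
Then $F+R=(a-b)(\Phi(a)-\Phi(b))$.

**Lemma 1 (Scalar asymmetry).** *Under Assumption 1 there is $c_0=c_0(\beta,\gamma,\gamma_0)>0$ such that $F-\gamma_0R\ge c_0(F+R)$ for all $a,b$, and $F-\gamma R\ge c_0(F+R)$ whenever $|a|\ge\gamma|b|$.*

*Proof.* Assume $a\ne b$, and let $u=\Phi(a)$, $v=\Phi(b)$. The quantities $F$ and $R$ are the two Bregman divergences of $|\cdot|^p/p$ between $u$ and $v$. With $k(x)=(p-1)|u+x(v-u)|^{p-2}$, Taylor's formula gives
$$
F=(v-u)^2\int_0^1(1-x)k(x)\,dx,\qquad R=(v-u)^2\int_0^1x\,k(x)\,dx.
$$
So $F/(F+R)$ is the mean of $1-x$ under the density on $[0,1]$ proportional to $|x-x_0|^{p-2}$, where $x_0=u/(u-v)$. There are three cases.

- If $x_0\ge\frac12$, which is equivalent to $|a|\ge|b|$, the mean is at least $\frac12$.
- If $x_0\le0$, the ratio of the density to $x^{p-2}$ is nonincreasing. The mean is therefore at least its value $1/p$ at $x_0=0$.
- If $0<x_0<\frac12$, the conditional means on $[0,x_0]$ and $[x_0,1]$ are at least $\frac12$ and $(1-x_0)/p$.

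Hence $F\ge(F+R)/(2p)$. Since $1/(2p-1)=\beta/(2+\beta)>\gamma_0$, the first claim follows. The second follows when $\gamma=0$, and also when $|a|\ge|b|$, since then $F\ge R$.

Otherwise, normalize to $b=1$ and $a=\pm x$ with $0<\gamma\le x<1$. For $a=-x$,
$$
p(F-xR)=(1+x)(1-x^q)>0.
$$
For $a=x=e^{-2y}$,
$$
q(F-xR)=2x^{1+\beta/2}\big[\beta\sinh((2+\beta)y)-(2+\beta)\sinh(\beta y)\big]>0,
$$
because $\sinh(y)/y$ is increasing. Thus $F/R>x\ge\gamma$ in both cases. The ratio extends continuously to $x=1$ with value $1$, so compactness gives a uniform gap above $\gamma$. ∎

**Lemma 2 (One step).** *Under Assumption 1, for $t\ge1$,*
$$
\langle\nabla f(\theta_t),\theta_{t-1}-\theta_{t+1}\rangle\ge(1+\gamma)\big(K(s_{t+1})-K(s_t)\big)+c_0\langle m_t+m_{t+1},s_t+s_{t+1}\rangle,\tag{7}
$$
$$
|\nabla f(\theta_t)+(1+\gamma)m_t|\le4|n_t|,\qquad|\nabla f(\theta_{t-1})-(1+\gamma)m_t|\le2|n_{t-1}|.\tag{8}
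$$
*In particular, $|\hat g_t|\le3N_t$. If $|m_t|,|m_{t+1}|\le M$, the last term of (7) is at least $4c_0\beta M^{\beta-1}\eta|n_t|^2$.*

*Proof.* Fix a coordinate. Let $a=m_{t+1,i}$, $b=-m_{t,i}$, $\omega=\omega_i$ and $\lambda=(1+\gamma)/(1+\omega)\in[1,2]$. The update says that $g_i=\lambda(a+\omega b)$. With $\Delta=(|a|^q-|b|^q)/p$,
$$
a(\Phi(a)-\Phi(b))=F+\Delta,\qquad b(\Phi(a)-\Phi(b))=-R+\Delta.
$$
The coordinate therefore contributes $\eta\lambda(F-\omega R)+(1+\gamma)\eta\Delta$ to the left side of (7). Either $\omega=\gamma_0$, or $\omega=\gamma$ and $|a|\ge\gamma|b|$. Lemma 1 applies in both cases and proves (7).

Next, $g_i-(1+\gamma)b=\lambda(a-b)$ and $g_i-(1+\gamma)a=-\lambda\omega(a-b)$, with $\lambda\omega\le1$. The first identity at time $t$ and the second at time $t-1$ give (8). The final claim holds because $\Phi'\ge\beta M^{\beta-1}$ on $[-M,M]$. ∎

### A.2 Finite Length and the Limiting Cycle

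We use the following Łojasiewicz inequality. Let $O$ be a bounded open semialgebraic set. Let $\mathcal E(x,y)=W(x,y)+(1+\gamma)K(x-y)$, with $W$ analytic near $\overline O$. For each real $e$ there are $C$ and $\vartheta\in[\frac12,1)$ such that
$$
|\mathcal E-e|^\vartheta\le C|\nabla\mathcal E|\qquad\text{on }O\text{, wherever }|\mathcal E-e|\text{ is small enough}.\tag{9}
$$
This is the gradient inequality of Kurdyka (1998) for polynomially bounded o-minimal structures. Restricted analytic functions and real powers generate such a structure (Miller, 1994).

**Lemma 3 (Finite length).** *Suppose that $\mathcal E_t=\mathcal E(\theta_{t-1},\theta_t)\to e$. Suppose also that, for all large $t$, $(\theta_{t-1},\theta_t)\in O$ and*
$$
|\nabla\mathcal E(\theta_{t-1},\theta_t)|\le CN_t,\qquad\sum_{k\ge t}|n_k|^2\le C\big(|\mathcal E_t-e|+|n_{t-1}|^2\big).
$$
*Then $(-1)^tm_t$ converges.*

*Proof.* Let $\Sigma_t=\sum_{k\ge t-1}|n_k|^2$, which is finite. By (9), $\Sigma_t\le C(N_t^{1/\vartheta}+N_t^2)\le CN_t^{1/\vartheta}$ for large $t$. Also $N_t^2\le\Sigma_t-\Sigma_{t+2}$. If $\Sigma_t>0$, concavity gives
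$$
N_t\le C\,\frac{\Sigma_t-\Sigma_{t+2}}{\Sigma_t^{\vartheta}}\le C\big(\Sigma_t^{1-\vartheta}-\Sigma_{t+2}^{1-\vartheta}\big).
$$
So $\sum_t|n_t|<\infty$. The increments of $(-1)^tm_t$ have norm $2|n_t|$. ∎

**Lemma 4 (Size of the limit).** *Suppose that an orbit converges to a two-cycle. Let $s=\lim(-1)^ts_t$ and $\Lambda=\lim\Lambda_t$. Let $\bar H$ be the average Hessian on the segment between the two limit points. Then*
$$
\bar Hs=\beta\Lambda s,\qquad\beta\|\Lambda\|_r\le L_p(\bar H).
$$
*Moreover, $L_p(H)\le\mathrm{OPT}_r(H)$ for every $H\succeq0$.*

*Proof.* Here $n_t\to0$. By (8), $\nabla f(\theta_{t-1})-\nabla f(\theta_t)-2(1+\gamma)m_t\to0$, which gives $\bar Hs=\beta\Lambda s$.

For diagonal $\Lambda'\succeq0$, Hölder's inequality gives
$$
\langle u,\Lambda'u\rangle\le\|\Lambda'\|_r\|u\|_p^2.\tag{10}
$$
This proves the last claim. Equality holds in (10) for the pair $(\Lambda,s)$, because $\Lambda_{ii}$ is proportional to $|s_i|^{p-2}$. Hence $\beta\|\Lambda\|_r\|s\|_p^2=\langle s,\bar Hs\rangle\le L_p(\bar H)\|s\|_p^2$. If $s=0$, then $\Lambda=0$ and the bound is trivial. ∎

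### A.3 Infeasible Cycles Attract a Null Set

In this subsection, $f$ satisfies Assumption 2.

**Lemma 5 (Preimages).** *If $\gamma>0$, preimages of null sets of states under one update are null. If $\gamma=0$, the same holds for the map $\theta\mapsto\theta-\eta\Phi(\nabla f(\theta))$ on $\mathbb R^d$, apart from countably many $\eta$. For a positive definite quadratic there are no exceptional $\eta$.*

*Proof.* Let $\gamma>0$, so that $\gamma_0>0$. The update has at most $2^d$ branches. Each branch first changes $m$ by an invertible affine map depending on $\theta$, and then translates $\theta$ by a function of $m$. Both operations pull null sets back to null sets, by Fubini's theorem.

Let $\gamma=0$. The map is analytic off the null set where some partial derivative of $f$ vanishes. It suffices that its Jacobian determinant not vanish identically on any component of the complement, since the map is then a local diffeomorphism almost everywhere. At a fixed point of each of the countably many components, the determinant is a polynomial in $\eta$ with constant term $1$. This leaves countably many exceptions. For a quadratic, the components are cones and the determinant tends to $1$ along rays. ∎

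**Lemma 6 (Instability).** *Let $H$ be symmetric and invertible, and let $D\succeq0$ be diagonal. Suppose that $0\prec H\preceq2(1+\gamma)D$ is false. There is $\epsilon_0=\epsilon_0(H,D,\gamma)>0$ with the following property. Let $\eta$ be as in Lemma 5, and let $U$ be an open ball on which $|\nabla^2f-H|\le\epsilon_0$. Then the initial states whose orbits converge to a two-cycle in $U$ with $|\nabla^2K(s)-D|<\epsilon_0$ form a null set.*

*Proof.* **Reduction.** Let $J=\{i:D_{ii}>0\}$, and take $\epsilon_0$ smaller than every positive entry of $D$. On the orbits in question, $|m_{t,i}|$ has a nonzero limit for $i\in J$. By (8), $\gamma m_t+\nabla f(\theta_t)=-m_t+o(1)$. So the guard eventually stops firing on $J$.

Use $(\theta,s)$ as state coordinates, which does not change null sets. Let $V$ be a rational ball on which $|\nabla^2K-D|<\epsilon_0$. Let $\mathcal Z$ be the Borel set of states whose orbits have, for all $t\ge0$, $\theta_t\in U$, $(-1)^ts_t\in V$, and no firing on $J$. Each orbit in question enters one of these countably many sets.

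By Lemma 5, it suffices to prove that $\mathcal Z$ is null. This includes $\gamma=0$, since then $\mathcal Z=\mathcal Z'\times V$, and $\mathcal Z'\subset\mathbb R^d$ is null whenever $\mathcal Z$ is.

**Differences of orbits.** Take two orbits from $\mathcal Z$ with the same firing pattern during the first $T$ steps. Let $y_t=(e_t,\sigma_t)$ be the difference of their states. Their buffers differ by $D_t\sigma_t$ and their gradients by $H_te_t$, where $|D_t-D|\le\epsilon_0$ and $|H_t-H|\le\epsilon_0$. For $t<T$,
$$
e_{t+1}+\sigma_{t+1}=e_t,\qquad D\sigma_{t+1}=\gamma D\sigma_t+He_t+\mathrm{err}_t,\qquad|\mathrm{err}_t|\le C\epsilon_0(|y_t|+|y_{t+1}|).\tag{11}
$$
On $J$ this follows from (2). Off $J$, the relation $g_i=\lambda(a+\omega b)$ holds for both orbits with the same $\omega$. It bounds $(H_te_t)_i$ by $C\epsilon_0(|\sigma_t|+|\sigma_{t+1}|)$, which gives (11) because $D_{ii}=0$.

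The linear part of (11) is a matrix pencil with determinant $\det\big((\nu-1)(\nu-\gamma)D+\nu H\big)$. It is regular, since this is nonzero at $\nu=1$. Choose $R_0>1$ as follows.

- If $D$ is singular, the pencil has an infinite eigenvalue. Take $R_0$ larger than $2^d$ and than the moduli of all finite eigenvalues.
- If $D\succ0$, then $D^{-1}H$ has an eigenvalue $\mu<0$ or $\mu>2(1+\gamma)$. The polynomial $(\nu-1)(\nu-\gamma)+\mu\nu$ is then negative at $1$ or at $-1$, so it has a root with $|\nu|>1$. Take $R_0\in(1,|\nu|)$ different from the modulus of every eigenvalue.

In both cases $R_0>2^{d-|J|}$. By the Weierstrass form of a regular pencil (Gantmacher, 1959), there are linear coordinates $y=(y^-,y^+)$, with $\dim y^+\ge1$, in which (11) reads
$$
y^-_{t+1}=A_-y^-_t+\mathrm{err},\qquad y^+_t=A_+y^+_{t+1}+\mathrm{err}.
$$
The errors obey the same type of bound. In suitable norms, $\|A_-\|<R_0$ and $\|A_+\|<1/R_0$. Put $\|y\|=\max\{\|y^-\|,\|y^+\|\}$.

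Suppose that $\|y_t\|=\|y_t^+\|$. For small $\epsilon_0$, the second equation gives $\|y_{t+1}\|\ge R_0\|y_t\|$. The first then gives $\|y^-_{t+1}\|\le(\|A_-\|/R_0+C\epsilon_0)\|y_{t+1}\|$, with a coefficient below $1$. Hence $\|y_{t+1}\|=\|y^+_{t+1}\|$, and the argument repeats.

**Counting.** If $y_0^-=0$, it follows that $\|y_0\|\le R_0^{-T}\|y_T\|\le CR_0^{-T}$, because $U$ and $V$ are bounded. Each slice of $\mathcal Z$ on which the coordinate $y^-$ is constant is thus covered by $2^{(d-|J|)T}$ sets of diameter $CR_0^{-T}$, one for each firing pattern. Letting $T\to\infty$ shows that each slice is null. Fubini's theorem finishes the proof. ∎

### A.4 Proof of Theorem 1

Translate so that $\theta^*=0$. With $z=(x+y)/2$ and $s=x-y$, define
$$
\mathcal E(x,y)=\langle x,Hy\rangle+(1+\gamma)K(x-y)=\langle z,Hz\rangle-\tfrac14\langle s,Hs\rangle+(1+\gamma)K(s).
$$
This function is coercive because $p>2$. By (7), $\mathcal E_t=\mathcal E(\theta_{t-1},\theta_t)$ is nonincreasing, so the orbit is bounded. Lemma 2 then gives $\mathcal E_t-\mathcal E_{t+1}\ge c|n_t|^2$.

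The two partial gradients of $\mathcal E$ at $(\theta_{t-1},\theta_t)$ are the vectors bounded in (8). Lemma 3 therefore shows that $(-1)^tm_t$, and hence $(-1)^ts_t$, converges. Also $Hz_t=\hat g_t\to0$. So the orbit converges to a two-cycle with midpoint $0$, and Lemma 4 gives the norm bound in (5).

For the entrywise bound, assume $s\ne0$. Then $|s_i|$ is proportional to $\Lambda_{ii}^b$, where $b=1/(p-2)=\beta/(1-\beta)$. The equation $\beta\Lambda s=Hs$ gives
$$
\beta\Lambda_{ii}^{1+b}\le\rho_i\max_j\Lambda_{jj}^b.
$$
At a maximizing index this yields $\beta\max_j\Lambda_{jj}\le\rho_{\max}$. Hence $(\beta\Lambda_{ii})^{1+b}\le\rho_i\rho_{\max}^b$. Raising to the power $1-\beta$ completes (a).

For (b), cover the diagonal matrices $D\succeq0$ with $H\not\preceq2(1+\gamma)D$ by countably many of the neighborhoods in Lemma 6. Let $U$ range over the balls of integer radius about $0$. This shows that $H\preceq\Lambda$ from almost every initial state. In that case the limiting buffer has no zero entry, so the guard stops firing, as in the proof of Lemma 6. ∎

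### A.5 Proof of Theorem 2

An eigenvalue of $\Lambda^{-1}H$ near $1$ produces a slowly decaying alternating mode. The next lemma shows that binomial averaging removes such modes, together with all their nonlinear interactions.

**Lemma 7 (Binomial averaging).** *Let $y_t\to0$ satisfy $y_{t+1}=Ay_t+Q(y_t)$ for large $t$, where $Q$ is analytic near $0$ and $Q(y)=O(|y|^2)$. Suppose that, for some $\varrho\in(0,1)$, the spectrum of $A$ lies in $\{|\nu|<\varrho\}\cup(0,1)$. Then*
$$
\Big|\sum_{t=0}^T(-1)^t\tbinom Tt y_t\Big|\le C(1+\varrho)^T.
$$

*Proof.* Define
$$
\Omega=\{|\nu|\le\varrho\}\cup\Big\{e^{-x+i\alpha}:|\alpha|\le\frac{\pi x}{3\ln(1/\varrho)}\Big\}.
$$
This subset of the closed unit disk is closed under multiplication. Its interior contains $0$ and the spectrum of $A$. Points of $\Omega$ with $|\nu|>\varrho$ have $|\arg\nu|\le\pi/3$, so $|1-\nu|\le1+\varrho$ on all of $\Omega$.

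For a polynomial $\phi=\sum_t\phi_t\nu^t$ and a complex sequence $x$, write $\phi[x]=\sum_t\phi_tx_t$. Let
$$
\|x\|_\Omega=\sup\{|\phi[x]|:\ \sup\nolimits_\Omega|\phi|\le1\}.
$$
Since $|x_t|\le\|x\|_\Omega$, the sequences of finite norm form a Banach space. It has two further properties.

*Products.* We have $\phi[xw]=\psi[x]$, where $\psi(\nu)=\phi(\nu\,\cdot)[w]$. For $\nu\in\Omega$, closure under multiplication gives $|\psi(\nu)|\le\|w\|_\Omega\sup_\Omega|\phi|$. Hence $\|xw\|_\Omega\le\|x\|_\Omega\|w\|_\Omega$.

*Linear recursions.* If $x_{t+1}=ax_t+w_t$, then $\phi[x]=\phi(a)x_0+\psi[w]$, where $\psi(\nu)=(\phi(\nu)-\phi(a))/(\nu-a)$. If $\Omega$ contains a disk of radius $h$ about $a$, the maximum principle gives $\sup_\Omega|\psi|\le(2/h)\sup_\Omega|\phi|$. Hence $\|x\|_\Omega\le|x_0|+(2/h)\|w\|_\Omega$.

Triangularizing $A$ shows that the solution of $x_{t+1}=Ax_t+w_t$ depends boundedly on $(x_0,w)$. By the product bound, the power series $Q$ acts on small sequences with a small Lipschitz constant. For small $x_0$, the contraction principle therefore gives a solution of $x_{t+1}=Ax_t+Q(x_t)$ with finite norm.

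Thus a tail of $y$ has finite norm. The recursion bound with $a=0$ restores the initial terms one at a time. Applying $\phi(\nu)=(1-\nu)^T$ finishes the proof. ∎

**Generic nondegeneracy.** By Theorem 1, almost every limit has $Hs=\beta\Lambda s$ and $H\preceq\Lambda$, so $s$ has no zero entry. Rescale $s$ so that $\Lambda=\operatorname{diag}(|s|^{p-2})$. If $H^\circ$ is the off-diagonal part of $H$, its diagonal equals
$$
h_i(s)=\beta|s_i|^{p-2}-(H^\circ s)_i/s_i.
$$
The Jacobian of $h$ is $\operatorname{diag}(s)^{-1}(\Lambda-H)$. Apply Sard's theorem to the map $(H^\circ,s)\mapsto H^\circ+\operatorname{diag}h(s)$. Outside a null set of matrices $H$, which does not depend on $\eta$, $\gamma$ or $\gamma_0$, every such limit has $H\prec\Lambda$.

**Spectrum.** By (5) and (10), $\Lambda\preceq\beta^{-1}\kappa_pH$. By (5) again, $\Lambda\preceq\beta^{-1}\chi^\beta\operatorname{diag}(\rho)\preceq\beta^{-1}\chi^\beta\kappa_JH$. So every eigenvalue $\mu$ of $\Lambda^{-1}H$ lies in $[1/\kappa,1)$. Also $\kappa\ge1/\beta>1$, so $\gamma>0$.

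Take $\theta^*=0$, and let $y_t$ be $(-1)^t(\theta_t,m_t)$ minus its limit. After the guard stops firing, the update is odd, and it is analytic near the cycle. Hence $y_t$ obeys a recursion of the form in Lemma 7. The eigenvalues of $A$ are the negatives of those of the pencil in (11), with $D=\Lambda/(2+2\gamma)$. They solve
$$
\nu^2+(1+\gamma)(1-2\mu)\nu+\gamma=0.
$$
Our choice of $\gamma$ gives $(1+\gamma)(1-2\mu)\le1+\gamma-2/\kappa<2\sqrt\gamma$. So the roots either have modulus $\sqrt\gamma$ or are both positive. In the second case they lie in $(0,1)$, because their product is $\gamma$ and the polynomial equals $2(1+\gamma)(1-\mu)>0$ at $\nu=1$.

The limiting alternating sequence has binomial average zero for $T\ge1$. Lemma 7 therefore gives $|\bar\theta_T|\le C((1+\varrho)/2)^T$ for every $\varrho\in(\sqrt\gamma,1)$. Finally, $(1+\sqrt\gamma)/2=1-1/(2\sqrt\kappa)$. ∎

### A.6 Proof of Theorem 3

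Constants in Steps 1–3 do not depend on $\eta$ or on the initial state in $\mathcal C$.

**Step 1: a substitute for $\langle x,Hy\rangle$.** Let $\ell=1+\sup_{\mathcal C}f(\theta_0)$. Let $B$ be a closed ball containing the unit neighborhood of $\{f\le\ell\}$. It contains finitely many critical points $c_j$, with Hessians $H_j$.

Choose $\mu>0$ so that all singular values of all $H_j$ are at least $2\mu$. Choose $\varrho>0$ so that the balls $B(c_j,4\varrho)$ are disjoint and $|\nabla^2f-H_j|\le\mu$ on them. Put
$$
G(z,s)=\tfrac12\big(\nabla f(z+s/2)+\nabla f(z-s/2)\big).
$$
For all sufficiently small $s$,
$$
|G(z,s)-G(z',s)|\ge\mu|z-z'|\ \text{ on }B(c_j,3\varrho),\qquad|G(z,s)|\ge c\ \text{ on }B\setminus\textstyle\bigcup_jB(c_j,\varrho).\tag{12}
$$
The implicit function theorem gives an even analytic map $\zeta_j(s)=c_j+O(|s|^2)$ with $G(\zeta_j(s),s)=0$. As in Litman (2026), consider
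$$
U_j(s)=f(\zeta_j(s)+s/2)+f(\zeta_j(s)-s/2)-2f(c_j).
$$
This function is even and is $O(|s|^2)$. With $\Psi_s(z)=\nabla f(z+s/2)-\nabla f(z-s/2)$, it satisfies $2\nabla U_j(s)=\Psi_s(\zeta_j(s))$.

Take smooth cutoffs $\psi_j$ that equal $1$ on $B(c_j,2\varrho)$ and are supported in $B(c_j,3\varrho)$. For $z=(x+y)/2$ and small $s=x-y$, define the symmetric function
$$
W(x,y)=f(x)+f(y)-2\sum_j\psi_j(z)U_j(s).
$$
We claim that, for $x,y\in B$,
$$
|\nabla_xW(x,y)-\nabla f(y)|\le C|s|\,|G(z,s)|.\tag{13}
$$
If $z\in B(c_j,2\varrho)$, the left side equals $|\Psi_s(z)-\Psi_s(\zeta_j(s))|$. The map $\Psi_s$ is $C|s|$-Lipschitz there, and (12) gives $|z-\zeta_j(s)|\le|G(z,s)|/\mu$. Elsewhere the left side is $O(|s|)$ and $|G|\ge c$. This proves (13).

**Step 2: descent.** Let $\mathcal E(x,y)=W(x,y)+(1+\gamma)K(x-y)$. Suppose that $f(\theta_0),\dots,f(\theta_T)\le\ell$. We always have $|m_{t+1}|\le\gamma|m_t|+|\nabla f(\theta_t)|$. For small $\eta$, it follows that $|m_t|\le C$, $|s_t|\le C\eta$ and $\theta_t\in B$ for all $t\le T+2$.

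Fix $1\le t\le T$. Put $M_t=\max\{N_t,N_{t+1}\}$ and $d_t=|\theta_{t+1}-\theta_{t-1}|\le C\eta$. We also have $d_t\le CM_t$. Indeed, if $z_t\in B(c_j,2\varrho)$, then
$$
\mu d_t\le|\nabla f(\theta_{t+1})-\nabla f(\theta_{t-1})|=2|\hat g_{t+1}-\hat g_t|\le12M_t,
$$
and otherwise $3M_t\ge|\hat g_t|\ge c$.

Integrate (13) in $x$ along the segment from $\theta_{t+1}$ to $\theta_{t-1}$, with $y=\theta_t$. On this segment, $|G|\le|\hat g_t|+Cd_t\le CM_t$. Therefore
$$
\big|W(\theta_{t-1},\theta_t)-W(\theta_t,\theta_{t+1})-\langle\nabla f(\theta_t),\theta_{t-1}-\theta_{t+1}\rangle\big|\le C\max\{|s_t|,|s_{t+1}|\}\,M_t\min\{M_t,\eta\}.
$$
If $M_t\ge\sqrt\eta$, the right side is at most $C\eta^{3/2}M_t^2$. If $M_t<\sqrt\eta$, then (8) gives $|m_k|\le C(|s_k|+M_t)\le C\sqrt\eta$ for $k=t,t+1$, so $|s_k|\le C\eta^{1+\beta/2}$. In either case, Lemma 2 yields
$$
\mathcal E_t-\mathcal E_{t+1}\ge c\eta|n_t|^2-C\eta^{1+\beta/2}M_t^2.\tag{14}
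$$
For small $\eta$, summing (14) absorbs all errors except the boundary terms:
$$
\mathcal E_t-\mathcal E_{T+1}\ge\frac{c\eta}2\sum_{k=t}^T|n_k|^2-C\eta\big(|n_{t-1}|^2+|n_{T+1}|^2\big).\tag{15}
$$

**Step 3: confinement.** We have $\mathcal E_t=2f(\theta_t)+O(\eta)$. So (15) with $t=1$ gives $f(\theta_{T+1})\le f(\theta_0)+C\eta\le\ell$. For $T=0$ this bound is immediate. By induction, (14) and (15) hold at all times.

**Step 4: convergence.** By (15), $\sum_t|n_t|^2<\infty$. By (14), the bounded sequence $\mathcal E_t$ is nonincreasing up to summable errors, so it converges. Since $\hat g_t\to0$ and the steps are small, (12) places $z_t$ in a single ball $B(c_j,\varrho)$ for all large $t$. There $W$ is analytic.

Equations (8) and (13), with the symmetry of $W$, give $|\nabla\mathcal E(\theta_{t-1},\theta_t)|\le CN_t$. Letting $T\to\infty$ in (15) supplies the remaining hypothesis of Lemma 3. Thus $(-1)^tm_t\to m$ and $(-1)^ts_t\to s$, and (12) gives $z_t\to\zeta_j(s)$.

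By (8), $|m|\le C|s|\le C\eta|m|^\beta$. Hence $|s|\le C\eta^{1/(1-\beta)}$ and $|\zeta_j(s)-c_j|\le C\eta^{2/(1-\beta)}$. This proves (a).

**Step 5: the preconditioner.** For small $\eta$, Lemma 4 gives $\beta\|\Lambda\|_r\le(1+\delta)L_p(H_j)$. Let $\mathcal B_j$ be the set of diagonal $\Lambda\succeq0$ that obey this bound and for which either $H_j\not\succ0$ or $\lambda_{\max}(H_j-(1+\delta)\Lambda)\ge0$.

The set $\mathcal B_j$ is compact and does not depend on $\eta$. Lemma 6 applies to each of its elements, with $H=H_j$ and $D=\Lambda/(2+2\gamma)$. Cover it by finitely many of the resulting neighborhoods. Choose a ball $U$ about $c_j$ on which $|\nabla^2f-H_j|$ is below all the corresponding values of $\epsilon_0$.

For small $\eta$, every limiting cycle near $c_j$ lies in $U$. Hence limits in $\mathcal B_j$ arise only from a null set. The remaining limits have $0\prec H_j\preceq(1+\delta)\Lambda$, so their buffers have no zero entry and the guard stops firing. The inequality $L_p(H_j)\le\mathrm{OPT}_r(H_j)$ completes (b). ∎

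### A.7 Proof of Theorem 4

Let $w_t$ be the point of $\Gamma$ nearest to $z_t$. Fix a compact neighborhood in $\Gamma$ of the path $Z$, and consider times until $w_t$ leaves it. Let $Q(w)$ be the orthogonal projection onto $\ker H(w)$. Put
$$
D(w)=\frac{\Lambda(w)}{2(1+\gamma)},\qquad u_t=(-1)^t\frac{s_t}\varepsilon,\qquad y_t=(\hat g_t,n_t),\qquad \Delta_t=|z_t-w_t|+\varepsilon|u_t-u(w_t)|.
$$
Since $\varepsilon^{p-2}=\eta^{p-1}$, we have $\nabla^2K(\varepsilon u(w))=D(w)$. Also $u(w)$ has no zero entry, because $\Lambda(w)\succ H(w)\succeq0$.

**Step 1: local estimates.** Suppose that $\Delta_t\le c_1\varepsilon$ for a small constant $c_1$. Taylor expansion at $w_t$ gives
$$
\hat g_t=H(w_t)(z_t-w_t)+O(\varepsilon^2),
$$
$$
4n_t-2\hat g_t=2(1+\gamma)m_t-\nabla f(\theta_{t-1})+\nabla f(\theta_t)=-2(-1)^t\varepsilon\nabla V_{w_t}(u_t)+O(\varepsilon^2).
$$
The vector $z_t-w_t$ is normal to $\Gamma$, and the maximizer $u(w_t)$ is nondegenerate. Hence
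$$
\Delta_t\le C(|y_t|+\varepsilon^2),\qquad|y_t|\le C(\Delta_t+\varepsilon^2),\qquad Q(w_t)\hat g_t=O(\varepsilon^2).\tag{16}
$$
All entries of $m_t$ have magnitude of order $\varepsilon$, and $|n_t|$ is small in comparison. Therefore
$$
P_t=D(w_t)^{-1}+O(|y_t|/\varepsilon+\varepsilon),\qquad \Delta_{t+1}\le\Delta_t+C|y_t|.\tag{17}
$$

**Step 2: the oscillation persists.** Since $\theta_{t-1}-\theta_{t+1}=2P_tn_t$,
$$
\hat g_{t+1}=\hat g_t-(H(w_t)+O(\varepsilon))P_tn_t,\qquad n_{t+1}=\gamma n_t+\hat g_{t+1}.
$$
By (16) and (17), $y_{t+1}=A(w_t)y_t+O(|y_t|^2/\varepsilon+\varepsilon^2)$, where
$$
A(w)(g,n)=(g',\gamma n+g'),\qquad g'=(I-Q(w))g-H(w)D(w)^{-1}n.
$$
The subspace $(\operatorname{range}H)^2$ is invariant under $A(w)$. On it, $A(w)$ splits into $2\times2$ blocks with determinant $\gamma$ and trace $1+\gamma-\mu$, where $0<\mu<2(1+\gamma)$. On the quotient, its eigenvalues are $0$ and $\gamma$. So its spectral radius is below $1$.

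The norms $\|y\|_w^2=\sum_{k\ge0}|A(w)^ky|^2$ vary continuously with $w$ and make $A(w)$ a uniform contraction. For some $\lambda<1$, it follows that
$$
\|y_{t+1}\|_{w_{t+1}}\le\lambda\|y_t\|_{w_t}+C\varepsilon^2
$$
whenever $|y_t|/\varepsilon$ and $\varepsilon$ are small enough. Choose $c_*$ small. Induction, using (16) and (17) to keep $\Delta_t\le c_1\varepsilon$, gives
$$
|y_t|\le Cc_*\lambda^t\varepsilon+C\varepsilon^2.
$$
After $t_0=O(\log(1/\varepsilon))$ steps, both $y_t$ and $\Delta_t$ are $O(\varepsilon^2)$. In particular, $\Lambda_t=\Lambda(w_t)+O(\varepsilon)$. During those first steps, $z_t$ moves by $O(\varepsilon)$.

**Step 3: the drift.** Let $t>t_0$ and $Q_t=Q(w_t)$. We have
$$
\hat g_t=\nabla f(z_t)+\tfrac18\nabla^3f(z_t)[s_t,s_t]+O(\varepsilon^4),\qquad Q_t\nabla f(z_t)=O(|z_t-w_t|^2)=O(\varepsilon^4).
$$
Because $u(w)$ is a critical point of $V_w$, the Euclidean gradient of $\mathcal S$ on $\Gamma$ is $\operatorname{grad}\mathcal S=\frac14Q\nabla^3f[u,u]$. Consequently,
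$$
Q_t\hat g_t=\tfrac{\varepsilon^2}2\operatorname{grad}\mathcal S(w_t)+O(\varepsilon^3).
$$
Moreover, (3) and (17) give
$$
Q_tn_t=\gamma Q_{t-1}n_{t-1}+Q_t\hat g_t+O(\varepsilon^4),\qquad n_t=-D(w_t)(z_{t+1}-z_t)+O(\varepsilon^3).
$$
Summing over $t_0<t\le T\le\tau_*/\varepsilon^2$ yields
$$
\sum_tQ_t\Lambda(w_t)(z_{t+1}-z_t)=-\frac{1+\gamma}{1-\gamma}\,\varepsilon^2\sum_t\operatorname{grad}\mathcal S(w_t)+O(\varepsilon).\tag{18}
$$

Interpolate $z_t$ linearly in the time $\tau=t\varepsilon^2$, holding it constant before $t_0$ and after the exit time. These paths are uniformly Lipschitz. Along a subsequence they converge uniformly, their derivatives converge weakly, and their rescaled exit times converge.

The limit lies in $\Gamma$ and starts at $Z(0)$. By (18), it satisfies (6) up to the limiting exit time. Since $\Lambda\succ0$, equation (6) is a smooth differential equation on $\Gamma$, and its solution is unique. The limit therefore agrees with $Z$, which stays in the interior of the chosen neighborhood. Thus no exit occurs for small $\varepsilon$, and both conclusions follow. ∎

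### A.8 Proof of Proposition 5

(a) By Theorem 1(b), $s$ has no zero entry. So $Hs=\beta\Lambda s$ gives $\Lambda=H/\beta$.

(b) Let $b=\beta/(1-\beta)$, and note that $\beta^\beta\ge e^{-1/e}>2/3$. If $(\beta\chi)^b\le2$, then $\chi^\beta\le3$, and $H=I$ works by part (a). Otherwise take
$$
H=\begin{pmatrix}\chi&1/2\\1/2&1\end{pmatrix}.
$$
Rescale $s$ so that $|s_i|=(\beta\Lambda_{ii})^b$. From $H\preceq\Lambda$ we get $|s_1|\ge(\beta\chi)^b>2$. The second row of $Hs=\beta\Lambda s$ reads $(\beta\Lambda_{22}-1)s_2=s_1/2$.

If $\beta\Lambda_{22}\le1$, this row would force $|s_1|\le2$. So $\beta\Lambda_{22}>1$, and the row gives $(\beta\Lambda_{22})^{1+b}\ge(\beta\chi)^b/2$. Hence $\beta\Lambda_{22}\ge\chi^\beta/3$. Since $\rho_2=3/2$, the claim follows.

(c) By scaling, take $\eta=1$. Eliminating $\theta_t=m_{t+1}-\gamma m_t$ from (2) gives
$$
m_{t+1}-(1+\gamma)m_t+\gamma m_{t-1}=-\Phi(m_t).
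$$
For $a,x>0$, the periodic sequence $(a,xa,-a,-xa)$ solves this equation if
$$
a^{\beta-1}=(1+\gamma)-(1-\gamma)x,\qquad x^\beta a^{\beta-1}=(1-\gamma)+(1+\gamma)x.
$$
Put $k=(1-\gamma)/(1+\gamma)$. It suffices to find $x\in(0,1)$ with $x^\beta(1-kx)-k-x=0$, since the first equation then determines $a>0$. The left side is negative at $x=0$. At $x=\beta$ it is at least
$$
\big(1-\beta\ln(1/\beta)\big)(1-\beta)-(1-\gamma)-\beta\ge\gamma-\beta\big(2+\ln(1/\beta)\big)\ge0.
$$
So a root exists in $(0,\beta]$. ∎
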